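\documentclass[12pt]{article}

\usepackage{amsthm,amsfonts,amsmath,dsfont}
\usepackage{tikz}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\var}{\mathbb{V}}
\newcommand{\ind}{\mathds{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\begin{document}

\title{Reaching the limits of smoothing: \\
the best Chebyshev and Chernoff bounds \\
for unbiased estimates of a mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adding uniform noise to a sample average halves the Chebyshev bound and keeps the estimate unbiased. We determine how much can be gained when the noise may depend on the data. Assuming only a finite variance, an exactly unbiased estimate can attain the optimal sub-Gaussian error bound at failure probability $\delta$. The least variance of such an estimate is asymptotically $0.144\ldots\ln(1/\delta)/\delta$ times that of the sample average when the scale is unknown, and $9/[8\delta\ln(1/\delta)]$ times when it is known. With unknown scale we find the whole trade-off between bias and variance. In particular, an optimal sub-Gaussian estimate of moderate variance has a worst-case bias of about $27\%$ of its error bound or more, and this is attained. We also find the best constant in Chebyshev's inequality for every fixed variance budget, in every dimension.
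\end{abstract}

\section{Introduction}

Two things are commonly asked of a Monte Carlo estimate. It should be unbiased, so that errors cancel when runs are combined, and it should rarely be far from its target. The sample average has the first property, and robust estimates such as the median of means have the second. Huber~\cite{huber2019} showed that mean zero noise improves the tail bounds of an estimate by a factor of two without introducing bias. This paper finds how far that idea can go.

\paragraph{The setting}
Let $X_1,\ldots,X_n$ be independent and identically distributed with mean $\mu$, variance $\sigma^2 \in (0,\infty)$, and average $\bar X$. An estimate $T$ is a function of the sample and of auxiliary randomness. We consider two cases.
\begin{itemize}
\item With \emph{unknown scale}, all such laws are allowed, and the normalized error is $Y = \sqrt n (T-\mu)/\sigma$.
\item With \emph{known scale}, a bound $\sigma \leq \sigma_0$ is given, and $Y = \sqrt n (T-\mu)/\sigma_0$. We take $\sigma_0 = 1$.
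\end{itemize}
Say that $T$ has \emph{type} $(t,\delta,B,V)$ if, for every allowed law,
\[
\prob(|Y| > t) \leq \delta, \qquad |\mean[Y]| \leq B, \qquad \mean[Y^2] \leq V.
\]
We call $t$ the radius, and write $L = \ln(1/\delta)$ throughout.

\paragraph{Sample averages}
By Chebyshev's inequality, $\bar X$ has type $(t,1/t^2,0,1)$. With known scale, the uniform noise of~\cite{huber2019} gives type $(t,1/(2t^2),0,1+t^2/12)$. Both need a radius of order $\delta^{-1/2}$.

\paragraph{Sub-Gaussian estimates}
Catoni~\cite{catoni2012} used a Chernoff bound to bring the radius down to about $\sqrt{2L}$ with known scale. Normal samples show that this cannot be improved as $\delta \to 0$. Lee and Valiant removed the need to know the scale.

\begin{fact}[\cite{leevaliant}, Theorem 1]
\label{FACT:lv}
There is a deterministic estimate $M_\delta$, computed from the sample and $\delta$, such that
\[
\prob\left(|M_\delta - \mu| > (1+o(1))\sigma\sqrt{2L/n}\right) \leq \delta.
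\]
The $o(1)$ term does not depend on the law, and vanishes as $\delta \to 0$ and $L/n \to 0$.
\end{fact}

These estimates are biased. Our main result says how much bias is forced, and what it costs to remove it.

\paragraph{The Chernoff range}
Let $\phi(v) = v\ln v - v + 1$. For $v \geq 0$ define
\begin{equation}
\label{EQN:rho}
\rho(v) = \left(\int_0^1 \frac{1-s}{1-s+sv}\,ds\right)^{-1/2},
\end{equation}
which equals $|v-1|/\sqrt{\phi(v)}$ for $v \neq 1$. For $\kappa \geq \sqrt 2$ put
\[
\beta(\kappa) = \sup_{v \geq 1} \frac{\rho(v)-\kappa}{\sqrt v},
\qquad
\gamma(\kappa) = \inf_{0 \leq v < 1} \frac{\kappa - \rho(v)}{1-v}.
\]

\begin{theorem}
\label{THM:chernoff}
Fix $\kappa > \sqrt 2$, let $t = \kappa\sqrt L$, and suppose $\delta \to 0$ and $n/L \to \infty$. Set
\[
b = \beta(\kappa)\sqrt L \ \text{ (unknown scale)}, \qquad
b = \frac{1}{4\gamma(\kappa)\sqrt L} \ \text{ (known scale)}.
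\]
\begin{enumerate}
\item For each fixed $\theta \in [0,1)$ there is an estimate of type $(t,\delta,B,V)$ with
\[
B = (1+o(1))\theta b, \qquad \sqrt{V\delta} = (1+o(1))(1-\theta)b.
\]
For $\theta = 0$ it is exactly unbiased.
\item There is a deterministic estimate of type $(t,\delta,(1+o(1))b,V)$, where $V = (1+o(1))b^2$ with unknown scale and $V = O(1)$ with known scale.
\item With unknown scale, every estimate of type $(t,\delta,B,V)$ satisfies
\[
B + \sqrt{V\delta} \geq (1-o(1))b \qquad \text{and} \qquad V \geq (1-o(1))b^2.
\]
With known scale, it satisfies $2B + \sqrt{V\delta} \geq (1-o(1))b$.
\end{enumerate}
In both cases, the least $V$ for an unbiased estimate is $(1+o(1))b^2/\delta$.
\end{theorem}

Letting $\kappa$ decrease slowly to $\sqrt 2$ gives the constants at the optimal radius. They are $\gamma(\sqrt 2) = \sqrt 2/6$ and, numerically, $\beta(\sqrt 2) = 0.380\ldots$. So an unbiased estimate with the optimal radius exists, and its least normalized variance is asymptotically
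\[
0.144\ldots \frac{L}{\delta} \ \text{ (unknown scale)}, \qquad
\frac{9}{8L\delta} \ \text{ (known scale)}.
\]
Such variances are very large, which makes the biased end of the trade-off important. With unknown scale, every estimate with the guarantee of Fact~\ref{FACT:lv} and $V = o(L/\delta)$ has worst-case bias at least $(0.380\ldots - o(1))\sigma\sqrt{L/n}$. Averaging independent runs does not reduce this. Knowing the scale lowers the least bias by a factor of order $L$.

\paragraph{The Chebyshev range}
Now keep $V$ fixed. In the next result the $X_i$ may lie in any separable Hilbert space of positive dimension, with $|\cdot|$ the norm and $\sigma^2 = \mean|X_1-\mu|^2$.

\begin{theorem}
\label{THM:chebyshev}
Fix $V > 1$ and let $n$ be a multiple of $3$. Let $\delta^*(t)$ be the infimum of the $\delta$ for which type $(t,\delta,0,V)$ is attainable. As $t \to \infty$, $t^2\delta^*(t) \to c$ uniformly in $n$ and in the space, where $c$ is determined by
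\begin{align}
V &= 1 + \frac{x^3}{1-2x}, & c &= (1-x)(1-2x), & 0 < x < 1/2 & \quad \text{(known scale)}, \label{EQN:cknown}\\
V &= \frac{1+2x}{(2-e^{-x})^2}, & c &= \frac{1}{(2-e^{-x})^2}, & x > 0 & \quad \text{(unknown scale)}. \label{EQN:cunknown}
\end{align}
\end{theorem}

With known scale any improvement factor can be bought, since $c \sim 1/(16V)$ for large $V$. With unknown scale, $c$ decreases to $1/4$ and never reaches it.

Lemma~\ref{LEM:middle} covers the radii between the two theorems when the scale is known. We do not treat those radii for unknown scale. We also leave open the factor of $2$ on $B$ in part 3 of Theorem~\ref{THM:chernoff}, which does not affect unbiased estimates.

\paragraph{Earlier work}
Ramdas and Manole~\cite{ramdasmanole} developed other randomized forms of the classical inequalities. Recent work on heavy-tailed means, such as~\cite{vanparys,ramdasmartinez}, optimizes the radius or the width of a confidence interval. We know of no earlier determination of the bias or variance that a given radius forces.

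The closest result is that of Devroye, Lerasle, Lugosi and Oliveira~\cite{devroye}. They showed that with unknown scale no estimate is sub-Gaussian at all confidence levels at once. Our lower bound for unknown scale is a sharp version of their comparison of rare-event laws. Kamath et al.~\cite{kamath} proved a related conflict among bias, accuracy and privacy.

Several tools are borrowed. Applying a correction with small probability and large weight is Russian roulette~\cite{kahn}, also used for debiasing in~\cite{rheeglynn}. That an unbiased estimate must average to $\bar X$ given the unordered sample goes back to Halmos~\cite{halmos}. Centering a Catoni-type sum at a pilot estimate follows~\cite{huber2017}. Lemma~\ref{LEM:parabola} belongs to a family of inequalities due to Delyon~\cite{delyon} and to Bercu and Touati~\cite{bercutouati}, and its proof uses the integral representation of relative entropy found in~\cite{nishiyamasason}.

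\section{Removing bias with the Markov inequality}

Suppose an estimate has good tails and usually agrees with an unbiased estimate. The difference between the two can be returned in rare lumps of a fixed size $m$. The chance of a lump then obeys a Markov bound.

\begin{lemma}
\label{LEM:roulette}
Suppose the scale is known. Let $S$ and $Y_0$ be the normalized errors of an unbiased estimate and of a second estimate, and put $D = S - Y_0$. Let $A$ be an event determined by the sample, with $\prob(A^c) \leq \epsilon$ and $\mean[|D|\ind(A)] \leq b_0$. For $m > 0$ and $\theta \in [0,1]$, there is an estimate whose error $Y$ satisfies
\begin{gather*}
\prob(Y \neq Y_0) \leq \epsilon + b_0/m, \qquad |\mean[Y]| \leq \theta(b_0 + m\epsilon), \\
\mean[Y^2] \leq \mean[(S - \theta\tilde D)^2] + (1-\theta)^2 m(b_0 + m\epsilon),
\end{gather*}
where $\tilde D = D\ind(|D| < m)$. No auxiliary randomness is used if $\theta = 1$.
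\end{lemma}

\begin{proof}
The value of $D$ is observed. If $|D| \geq m$, let $Y = S$. Otherwise let $Y = Y_0 + (1-\theta)m\operatorname{sgn}(D)$ with probability $|D|/m$, and $Y = Y_0$ with the remaining probability.

Given the sample, $Y \neq Y_0$ has probability at most $\min\{1,|D|/m\}$. The conditional mean of $Y$ is $S - \theta\tilde D$, and its conditional variance is at most $(1-\theta)^2m|\tilde D|$. Finally, $\mean|\tilde D| \leq b_0 + m\epsilon$.
\end{proof}

For lower bounds, consider a sample that is all zeros apart from one outlier. An unbiased estimate has to give that outlier its full weight on average.

\begin{lemma}
\label{LEM:twopoint}
Let $X_1$ equal $u\sqrt n$ with probability $p = \alpha/n$ and $0$ otherwise, where $u > 0$ and $\alpha < 1$. Suppose $T$ is unbiased with finite variance for all small $p$. Let $Z$ have the law of $\sqrt n\,T$ given exactly one nonzero draw. Then this law does not depend on $p$, $\mean[Z] = u$, and
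\begin{align}
n\var(T) &\geq \alpha u^2(1-p) + \alpha(1-\alpha)\var(Z), \label{EQN:twovar}\\
\prob(\sqrt n(T-\mu) > a) &\geq \alpha(1-\alpha)\prob(Z > a + \alpha u). \label{EQN:twotail}
\end{align}
\end{lemma}

\begin{proof}
Let $K$ count the nonzero draws. Given $K$, their positions are uniform, so the conditional law of $T$ is free of $p$. Unbiasedness says that $\mean[\sqrt n\,T - Ku]$, a polynomial in $p$, vanishes on an interval. The polynomials $p^k(1-p)^{n-k}$ are linearly independent, so $\mean[\sqrt n\,T \mid K] = Ku$. Both inequalities follow by conditioning on $K$, using $\prob(K=1) \geq \alpha(1-\alpha)$ and $\sqrt n\mu = \alpha u$.
\end{proof}

\begin{lemma}
\label{LEM:cantelli}
Suppose the scale is known, $t \geq 1$, and $T$ has type $(t,\delta,0,V)$. For $u \geq t+1$, put $\alpha = 1/u^2$ and $d = u - t - 1/u$. Then
\[
\delta \geq \alpha(1-\alpha)\,\frac{d^2}{d^2 + (V-1+\alpha)/[\alpha(1-\alpha)]}.
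\]
If $T$ uses no auxiliary randomness, then also $\delta \geq 3/[4n(t+1)^2]$.
\end{lemma}

\begin{proof}
The law in Lemma~\ref{LEM:twopoint} has variance at most $\alpha u^2 = 1$, so it is allowed. By~\eqref{EQN:twovar}, $\var(Z) \leq (V-1+\alpha)/[\alpha(1-\alpha)]$. Cantelli's inequality gives $\prob(Z > u-d) \geq d^2/(d^2+\var(Z))$. Now use~\eqref{EQN:twotail} with $a = t$.

For deterministic $T$, the variable $Z$ is uniform on a list of $n$ values with mean $u$. Hence $\prob(Z \geq u) \geq 1/n$. Take $u = t+1$ in~\eqref{EQN:twotail}.
\end{proof}

So auxiliary randomness is essential in Theorem~\ref{THM:chernoff}. Without it, an unbiased sub-Gaussian estimate needs $n$ of order at least $1/(L\delta)$, whereas with it $n/L \to \infty$ is enough.

The upper and lower bounds above already meet for radii well beyond $\sqrt L$.

\begin{lemma}
\label{LEM:middle}
Suppose the scale is known, $\delta \to 0$, $n/L \to \infty$, $t/\sqrt L \to \infty$, and $t^2\delta \to 0$. The least $V$ for which type $(t,\delta,0,V)$ is attainable is $(1+o(1))/(16t^2\delta)$.
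\end{lemma}

\begin{proof}
The lower bound is Lemma~\ref{LEM:cantelli} with $u = 2t$.

For the upper bound, let $r = 3\sqrt L$ and let $A$ be the event $\sqrt n|M_{\delta^3} - \mu| \leq r$. Eventually $\prob(A^c) \leq \delta^3$. Let $T_0$ be the point nearest to $\bar X$ among those within $(t-r)/\sqrt n$ of $M_{\delta^3}$. Let $S$ and $Y_0$ be the errors of $\bar X$ and $T_0$. On $A$ we have $|Y_0| \leq t$ and $|D| \leq (|S| - (t-2r))^+$. Since
\begin{equation}
\label{EQN:quarter}
(|z| - y)^+ \leq z^2/(4y) \qquad (y > 0),
\end{equation}
Lemma~\ref{LEM:roulette} applies with $b_0 = 1/[4(t-2r)]$. Take $\theta = 0$ and $m = b_0/(\delta - 2\delta^3)$.
\end{proof}

\section{Sharpening the Chebyshev inequality}

The plan is to split the sample average into a part with light tails and a remainder, and then to smooth only the remainder. Divide the sample into three equal blocks, and let $A_1,A_2,A_3$ be the normalized errors of the block averages. Let $S$ be their average, let $H$ be the midpoint of a closest pair among them, and put $D = S - H$.

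\begin{lemma}
\label{LEM:three}
We have $\mean|D|^2 \leq 1$, and $\prob(|H| > r) \leq 432/r^4$ for all $r > 0$.
\end{lemma}

\begin{proof}
If the closest pair is $A_1,A_2$, then $D = (A_3 - H)/3$ and
\[
\sum_j |A_j - S|^2 = \tfrac12|A_1-A_2|^2 + \tfrac23|A_3 - H|^2 \geq 6|D|^2.
\]
The same bound holds for the other pairs. The left side has mean $2\mean|A_1|^2 \leq 6$.

Suppose two of the $A_j$ have norm at most $r/2$. A closest pair contains one of these two and has separation at most $r$, so $|H| \leq r$. By Chebyshev's inequality and independence, the supposition fails with probability at most $3(12/r^2)^2$.
\end{proof}

Next we smooth a fixed vector so that its chance of being large lies under a lower parabola than Chebyshev's.

\begin{lemma}
\label{LEM:vector}
Let $c$ be given by~\eqref{EQN:cknown} or~\eqref{EQN:cunknown}. For each vector $d$ and each $a > 0$, there is a random $d'$ with
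\[
\mean[d'] = d, \qquad \mean|d'-d|^2 \leq (V-1)|d|^2, \qquad \prob(|d'| > a) \leq c|d|^2/a^2.
\]
In case~\eqref{EQN:cunknown}, $d' = Rd$ for a scalar $R$ whose law depends only on $V$.
\end{lemma}

\begin{proof}
Differentiating shows that the constant in~\eqref{EQN:cknown} is
\begin{equation}
\label{EQN:cmax}
c = \max_{0<y<1} \frac{(1-y)^2y^2}{y^2+V-1},
\end{equation}
with the maximum at $y = x$. If $|d| \leq a$, take $d' = d$. Otherwise put $y = 1 - a/|d|$ and $q = y^2/(y^2+V-1)$. Let $d' = (1 - y + y\xi/q)d$, where $\xi$ is Bernoulli with mean $q$. This has mean $d$ and variance $(V-1)|d|^2$. It has norm greater than $a$ only when $\xi = 1$, and $q = (1-y)^2q\,|d|^2/a^2 \leq c|d|^2/a^2$.

In case~\eqref{EQN:cunknown}, $V$ increases from $1$ to $\infty$ with $x$. Put $z_0 = e^x\sqrt c$, and let $R \in [0,z_0]$ satisfy $\prob(R > z) = \min\{1,c/z^2\}$ for $z < z_0$. Then $\mean[R] = \sqrt c(2-e^{-x}) = 1$ and $\mean[R^2] = c(1+2x) = V$.
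\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:chebyshev}]
For the upper bound, apply Lemma~\ref{LEM:vector} to $D$ with $a = t-r$, and use the estimate with error $Y = H + D'$. With unknown scale this only multiplies an observed difference by $R$, so $\sigma$ is not needed. Given the sample, $Y$ has mean $S$. So the estimate is unbiased, and Lemma~\ref{LEM:three} gives
\[
\mean|Y|^2 \leq 1 + (V-1) = V, \qquad
\prob(|Y| > t) \leq \frac{c}{(t-r)^2} + \frac{432}{r^4}.
\]
Take $r = t^{3/5}$.

For the lower bounds, restrict to laws on a line and project the estimate onto that line. With known scale, Lemma~\ref{LEM:cantelli} with $u = t/(1-x)$ gives $t^2\delta \geq c - o(1)$ by~\eqref{EQN:cmax}.

With unknown scale, consider any sequence of estimates of type $(t,\delta,0,V)$ with $t \to \infty$ and $t^2\delta \to c' < \infty$. Use Lemma~\ref{LEM:twopoint} with $u = 1$, so that $\sigma^2 = \alpha(1-p)$. Letting $\alpha \to 0$ in~\eqref{EQN:twovar} gives $\mean[Z^2] \leq V$. Taking $\alpha = y^2/t^2$ in~\eqref{EQN:twotail}, and then letting $y$ increase to $z$, gives
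\[
\limsup \prob(Z > z) \leq c'/z^2 \qquad (z > 0).
\]
Every real $y$ satisfies
\[
y \leq \int_0^{z_0} (1 - z/z_0)\ind(y > z)\,dz + \frac{y^2}{2z_0},
\]
with equality on $[0,z_0]$. Substitute $Z$, take expectations, and apply Fatou's lemma to obtain
\[
1 \leq \int_0^{z_0}(1 - z/z_0)\min\{1,c'/z^2\}\,dz + \frac{V}{2z_0}.
\]
Substituting $R$ instead shows that equality holds when $c' = c$. The right side is strictly increasing in $c'$ on $[0,c]$, so $c' \geq c$.
\end{proof}

For example, $c = 1/2$ corresponds to $V \approx 1.011$ with known scale and to $V \approx 1.035$ with unknown scale. So for large $t$, halving the Chebyshev bound costs about one percent in variance, where uniform noise multiplies the variance by $1 + t^2/12$. Doubling the variance gives $c \approx 0.051$ with known scale and $c \approx 0.259$ with unknown scale.

\section{Attaining the Chernoff bound with unknown scale}

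For exponential tails we bound an exponential by a parabola. There is one parabola for each value of $v$, which will be the ratio of the observed variance to the true variance.

\begin{lemma}
\label{LEM:parabola}
There are continuous functions $g(v) > 1/4$ and $h(v) > 0$ of $v > 0$ such that $g + hv = \rho^2/4$, $h = \rho\rho'/2$, and
\begin{equation}
\label{EQN:parabola}
\exp(w - hw^2) \leq 1 + w + gw^2 \qquad (w \in \mathbb R).
\end{equation}
Moreover $\rho$ is increasing and concave, $\rho(1) = \sqrt 2$, $\rho'(1) = \sqrt 2/6$, and $\rho'(0+) = \infty$.
\end{lemma}

\begin{proof}
Write $f(s) = 1/(1-s+sv)$, and define the following integrals over $[0,1]$:
\[
J = \int (1-s)f = \rho^{-2}, \qquad J_1 = \int (1-s)^2f^2, \qquad J_2 = \int s(1-s)f^2.
\]
Then $J_1 + vJ_2 = J$ and $J' = -J_2$. The Cauchy--Schwarz inequality gives $J^2 < J_1$. Set $g = J_1/(4J^2)$ and $h = J_2/(4J^2)$. The two identities and the stated values follow.

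For $q > 0$ and real $y$, Taylor's formula and the bound $a^2/k \geq 2az - kz^2$, used with $z = yf(s)$, give
\[
\ln(1/q) - 1 + q = \int_0^1 \frac{(1-s)(1-q)^2}{(1-s)q+s}\,ds
\geq 2Jy(1-q) - y^2(qJ_1 + J_2).
\]
Choose $1/q = 1 + 2Jy + J_1y^2$, which is positive. The inequality becomes $\ln(1/q) \geq 2Jy - J_2y^2$. This is~\eqref{EQN:parabola} with $w = 2Jy$.

For any $v' \geq 0$, Cauchy--Schwarz gives $J(v)^2 \leq (J_1(v) + v'J_2(v))J(v')$. That is, $\rho(v')^2/4 \leq g(v) + h(v)v'$, with equality at $v' = v$. So $\rho^2$ is concave, and hence so is $\rho$.
\end{proof}

Since $\rho$ is unbounded and $\rho(v)^2 \leq 2v$ for $v \geq 1$, the function $\beta$ is positive, finite and Lipschitz. Concavity of $\rho$ gives $\gamma(\sqrt 2) = \rho'(1)$. As an infimum of increasing affine functions, $\gamma$ is positive and continuous on $[\sqrt 2,\infty)$.

The lemma turns into a tail bound for the sample average. Put $u_i = (X_i-\mu)/(\sigma\sqrt n)$, $S = \sum_i u_i$, and $W = \sum_i u_i^2$.

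\begin{lemma}
\label{LEM:selfnormal}
For $v,\Lambda > 0$, $\prob(|S| \geq \rho(v)\sqrt\Lambda,\ W \leq v) \leq 2e^{-\Lambda}$.
\end{lemma}

\begin{proof}
Let $a = 2\sqrt\Lambda/\rho(v)$. By~\eqref{EQN:parabola}, $\mean[\exp(\pm aS - ha^2W)] \leq \exp(ga^2)$. On the event in question, one of the two exponents is at least $2\Lambda - ha^2v = \Lambda + ga^2$. Apply Markov's inequality.
\end{proof}

Because $\rho(v) \leq \kappa + \beta(\kappa)\sqrt v$, the sample average is very likely to be within a short observable distance of an acceptable answer. We therefore pull a sub-Gaussian estimate to within that distance of $\bar X$.

\begin{lemma}
\label{LEM:unknownupper}
Parts 1 and 2 of Theorem~\ref{THM:chernoff} hold with unknown scale.
\end{lemma}

\begin{proof}
Fix $\eta \in (0,1)$ small enough that $\kappa_0 = \kappa/(1+\eta) > \sqrt 2$, and let $\Lambda = (1+\eta)L$. Apply Lemma~\ref{LEM:selfnormal} at $v = (1+\eta)^j$ for $j = 0,1,\ldots$, stopping once $v \geq e^\Lambda$. This takes $O(L)$ values, and $\prob(W > e^\Lambda) \leq e^{-\Lambda}$. So outside an event of probability $O(Le^{-\Lambda}) = o(\delta)$,
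\[
|S| \leq \sqrt\Lambda\left(\kappa_0 + \beta(\kappa_0)\sqrt{(1+\eta)W}\right).
\]
Let $\hat\sigma^2 = n^{-1}\sum_i (X_i - \bar X)^2$. Then $\sqrt W \leq \hat\sigma/\sigma + |S|/\sqrt n$. Since $L/n \to 0$, the last display eventually implies
\begin{equation}
\label{EQN:meet}
|S| \leq t + \beta_1\sqrt L\,\hat\sigma/\sigma, \qquad \beta_1 = (1+\eta)^{3/2}\beta(\kappa_0).
\end{equation}

Consider the intervals $I = \bar X \pm \beta_1\hat\sigma\sqrt{L/n}$ and $I' = \mu \pm t\sigma/\sqrt n$. Let $T_0$ be the point of $I$ nearest to $M = M_{\delta^{1+\eta}}$. By~\eqref{EQN:meet} and Fact~\ref{FACT:lv}, with probability $1 - o(\delta)$ the intervals meet and $M \in I'$. In that case $T_0$ lies between $M$ and a point of $I \cap I'$, so $T_0 \in I'$.

Let $q = (1-\eta)\delta$, let $\xi$ be an independent Bernoulli variable with mean $q$, and set
\[
T = T_0 + (1-\theta)(\xi/q)(\bar X - T_0).
\]
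Eventually $\prob(|Y| > t) \leq q + o(\delta) \leq \delta$. The difference $D = \sqrt n(\bar X - T_0)/\sigma$ has $\mean[D^2] \leq \beta_1^2L$. Given the sample, $Y$ has mean $S - \theta D$ and variance at most $(1-\theta)^2D^2/q$. Hence
\[
|\mean[Y]| \leq \theta\beta_1\sqrt L, \qquad
\mean[Y^2] \leq (1+\theta\beta_1\sqrt L)^2 + (1-\theta)^2\beta_1^2L/q.
\]
Let $\eta \to 0$ slowly, so that $\beta_1 \to \beta(\kappa)$. The case $\theta = 1$ is part 2.
\end{proof}

The function $\rho$ is exact for counts of rare events. The lower bounds use this through the following change of measure.

\begin{lemma}
\label{LEM:change}
Fix $\lambda,v > 0$ with $\lambda\phi(v) < 1$, and let $\delta \to 0$ and $n/L \to \infty$. Let $P$ and $Q$ describe $n' \in \{n-1,n\}$ independent Bernoulli draws with means $p$ and $q$ respectively, together with the same auxiliary randomness. Suppose $np/L \to v\lambda$ and $nq/L \to \lambda$. If $Q(E) = O(L\delta)$, then $P(E) \to 0$.
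\end{lemma}

\begin{proof}
The number $N$ of successes satisfies $N/L \to v\lambda$ in $P$-probability. Therefore
\[
\frac1L\ln\frac{dP}{dQ} = \frac NL\ln\frac pq + \frac{n'-N}{L}\ln\frac{1-p}{1-q} \to \lambda\phi(v)
\]
in $P$-probability. For any $k \in (\lambda\phi(v),1)$ this gives $P(E) \leq e^{kL}Q(E) + o(1)$.
\end{proof}

We will also use the Cauchy--Schwarz bound
\begin{equation}
\label{EQN:cs}
\mean[|Y|\ind(|Y| > t)] \leq \sqrt{V\delta},
\end{equation}
which holds for every estimate of type $(t,\delta,B,V)$.

\begin{lemma}
\label{LEM:unknownlower}
Part 3 of Theorem~\ref{THM:chernoff} holds with unknown scale.
\end{lemma}

\begin{proof}
Fix $v > 1$ and $\eta > 0$ such that $k = (\sqrt{1-\eta}\,\rho(v) - \kappa)/\sqrt v$ is positive. Put $\lambda = (1-\eta)/\phi(v)$. Let $P$ and $Q$ be Bernoulli laws with means $p = v\lambda L/n$ and $q = \lambda L/n$. The event $E = \{T > q + t\sqrt{q(1-q)/n}\}$ has $Q(E) \leq \delta$. So $P(E) \to 0$ by Lemma~\ref{LEM:change}.

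Work under $P$. Since $(v-1)\sqrt\lambda = \sqrt{1-\eta}\,\rho(v)$, outside $E$ we have
\[
Y \leq \frac{\sqrt n(q-p) + t\sqrt{q(1-q)}}{\sqrt{p(1-p)}} = -(k+o(1))\sqrt L.
\]
Thus $V \geq (k^2 - o(1))L$. On $E$ we have $Y \leq t + |Y|\ind(|Y| > t)$, so~\eqref{EQN:cs} gives
\[
-B \leq \mean[Y] \leq -(k - o(1))\sqrt L + tP(E) + \sqrt{V\delta}.
\]
Here $tP(E) = o(\sqrt L)$, and $k$ can be made arbitrarily close to $\beta(\kappa)$.
\end{proof}

For $\kappa = \sqrt 2$ the supremum defining $\beta$ occurs near $v = 150$. The hard sample then has about $L/4$ ones. It must be discounted heavily, because a law with a mean $150$ times smaller still produces it with probability about $\delta$.

\section{Attaining the Chernoff bound with known scale}

When the scale is known, the sample average is itself an acceptable answer unless a single very large draw occurs. Suppose the ordinary draws use a share $v$ of the variance. They leave room for an outlier that moves the normalized average by $(\kappa - \rho(v))\sqrt L$, and they leave a share $1-v$ of the variance to generate outliers. The ratio of these two quantities defines $\gamma$. One bounding line, shown in Figure~\ref{FIG:tangent}, handles every $v$ at once.

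\begin{figure}[ht]
\begin{center}
\begin{tikzpicture}[xscale=7,yscale=4.5]
\draw[->] (0,0.9) -- (1.08,0.9) node[right] {$v$};
\draw (0,0.92) -- (0,0.88) node[below] {$0$};
\draw (1,0.92) -- (1,0.88) node[below] {$1$};
\draw[thick,blue,dashed] plot[smooth] coordinates
 {(0,1) (0.05,1.062) (0.1,1.100) (0.2,1.157) (0.4,1.242) (0.6,1.308) (0.8,1.364) (1,1.414)}
 node[right] {$\rho(v)$};
\draw[thick,red] (0,1.057) -- (1,1.558) node[right] {$\kappa - \gamma(\kappa)(1-v)$};
\end{tikzpicture}
\end{center}
\caption{The tangent to $\rho$ through the point $(1,\kappa)$ has slope $\gamma(\kappa)$.}
\label{FIG:tangent}
\end{figure}

\begin{lemma}
\label{LEM:knownupper}
Parts 1 and 2 of Theorem~\ref{THM:chernoff} hold with known scale.
\end{lemma}

\begin{proof}
Fix $\eta \in (0,1)$ small enough that $\kappa_0 = \kappa/(1+\eta)^2 > \sqrt 2$. Put $\Lambda = (1+\eta)L$ and $\gamma_0 = \gamma(\kappa_0)$. Since $\rho'(0+) = \infty$ and $\kappa_0 > \rho(1)$, the infimum defining $\gamma_0$ is attained at some $v \in (0,1)$. At that point $\rho'(v) = \gamma_0$ and $\rho(v) = \kappa_0 - \gamma_0(1-v)$. Take $g$ and $h$ from Lemma~\ref{LEM:parabola} at this $v$, and let $a = 2\sqrt\Lambda/\rho(v)$. Then
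\begin{equation}
\label{EQN:tangent}
ah = \gamma_0\sqrt\Lambda, \qquad \Lambda/a + ag = (\kappa_0 - \gamma_0)\sqrt\Lambda.
\end{equation}

\emph{A pilot estimate.}
Use the first $\lceil\sqrt{nL}\rceil$ draws to compute the estimate of Fact~\ref{FACT:lv} with failure probability $\delta^3$, and call it $\mu_0$. Let $\bar X_1$ be the average of the other $n_1$ draws, and let $S = \sqrt n(\bar X_1 - \mu)$. For those draws put $u_i = \sqrt n(X_i - \mu_0)/n_1$.

Let $A$ be the event that $(n/n_1)(1 + (\mu_0-\mu)^2) \leq 1+\eta$. Eventually $\prob(A^c) \leq \delta^3$. Until the last step of the proof, condition on a pilot sample in $A$. The $u_i$ are then independent, with $\sum_i \mean[u_i^2] \leq 1+\eta$ and $S = \sum_i (u_i - \mean[u_i])$.

\emph{An estimate with radius $t$.}
Let $C_0 = -\ln(1 - 1/(4g))$, and define
\[
G(u) = \min\{ahu^2,\ u^+ + C_0/a\}.
\]
Then $0 \leq G(u) \leq C_1|u|$ with $C_1 = \max\{h,1+C_0\}$. The parabola $1+w+gw^2$ has minimum $e^{-C_0}$. Together with~\eqref{EQN:parabola}, this gives $\exp(a(u - G(u))) \leq 1 + au + ga^2u^2$. Hence
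\[
\mean\left[\exp\left(\pm aS - a\sum\nolimits_i G(\pm u_i)\right)\right] \leq \exp((1+\eta)ga^2).
\]
Set $R_0 = \Lambda/a + (1+\eta)ag$ and $\Gamma_\pm = R_0 + \sum_i G(\pm u_i)$. By Markov's inequality, the observable interval
\[
[\bar X_1 - \Gamma_+/\sqrt n,\ \bar X_1 + \Gamma_-/\sqrt n]
\]
contains $\mu$ with probability at least $1 - 2e^{-\Lambda}$.

Intersect this interval with $M_{\delta^{1+\eta}} \pm t/\sqrt n$, computed from the whole sample. If the intersection is empty, let $T_0 = \bar X_1$. Otherwise call it $[\ell,\ell']$. Its length is at most $2t/\sqrt n$, so $[\ell' - t/\sqrt n,\ \ell + t/\sqrt n]$ is nonempty. Let $T_0$ be the point of that interval nearest to $\bar X_1$.

If $\mu \in [\ell,\ell']$, then $T_0$ is within $t/\sqrt n$ of $\mu$. In every case, $D = \sqrt n(\bar X_1 - T_0)$ satisfies
\begin{equation}
\label{EQN:dbound}
|D| \leq (\Gamma_+ - t)^+ + (\Gamma_- - t)^+.
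\end{equation}

\emph{The size of the correction.}
Fix $\epsilon > 0$, and call $u_i$ large if $|u_i| > \epsilon\sqrt L$. Let $K$ be the number of large terms, and let $w = \sum_i \mean[u_i^2\ind(u_i \text{ large})]$. Let $F_\pm$ be the sum of $G(\pm u_i)$ over the terms that are not large. With $2\zeta = \kappa - \kappa/\sqrt{1+\eta}$, equation~\eqref{EQN:tangent} gives
\[
R_0 + \mean[F_\pm] \leq (1+\eta)\kappa_0\sqrt\Lambda - \gamma_0w\sqrt\Lambda
\leq t - (2\zeta + \gamma_0w)\sqrt L.
\]
Put $y = (\zeta + \gamma_0w)\sqrt L$. It follows that
\begin{equation}
\label{EQN:three}
(\Gamma_\pm - t)^+ \leq \left(F_\pm - \mean[F_\pm] - \zeta\sqrt L\right)^+
+ \Big(\sum_{\text{large}} (\pm u_i)^+ - y\Big)^+ + \frac{C_0K}{a}.
\end{equation}

We bound the three terms in turn. The summands of $F_\pm$ are at most $C_1\epsilon\sqrt L$, and their second moments total at most $2C_1^2$. So the fourth central moment of $F_\pm$ is at most $C(\epsilon^2L + 1)$, with $C$ independent of $\epsilon$. Using $(z-r)^+ \leq z^4/r^3$, the first term has mean at most $C(\epsilon^2 + 1/L)/(\zeta^3\sqrt L)$.

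Since $\mean[K] \leq 2/(\epsilon^2L)$, the third term has mean $O(L^{-3/2})$.

The second term is at most
\[
\sum_{\text{large}} (\pm u_i - y)^+ + \sum_{i \neq j} |u_i|\ind(u_i \text{ and } u_j \text{ large}),
\]
as is seen by treating $K \leq 1$ and $K \geq 2$ separately. The double sum has mean at most $4/(\epsilon^3L^{3/2})$. By~\eqref{EQN:quarter}, the single sums for the two signs have total mean at most $w/(4y) \leq 1/(4\gamma_0\sqrt L)$.

The estimate does not depend on $\epsilon$, so we may take $\epsilon$ as small as we like. Eventually, for all allowed laws and all pilot samples in $A$,
\[
\mean|D| \leq b_0 = \frac{1+\eta}{4\gamma_0\sqrt L}.
\]
Equation~\eqref{EQN:tangent} also gives $\mean[\Gamma_\pm] \leq t$. So~\eqref{EQN:dbound} yields $\mean[D^2] \leq \var(\Gamma_+) + \var(\Gamma_-) \leq 4C_1^2$, where we use that $D^+ \leq (\Gamma_+ - t)^+$ and $D^- \leq (\Gamma_- - t)^+$ by construction.

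\emph{Smoothing.}
Remove the conditioning. Eventually $T_0$ misses radius $t$ with probability at most $\delta^3 + 3\delta^{1+\eta} = o(\delta)$. Apply Lemma~\ref{LEM:roulette} to $\bar X_1$ and $T_0$, with the event $A$ and $m = b_0/[(1-\eta)\delta]$. The failure probability is at most $(1-\eta)\delta + o(\delta) \leq \delta$. Since $\mean[\tilde D^2] \leq 4C_1^2 + m^2\delta^3 = O(1)$, we obtain
\[
|\mean[Y]| \leq (1+o(1))\theta b_0, \qquad
\mean[Y^2] \leq O(1) + (1+o(1))\frac{(1-\theta)^2b_0^2}{(1-\eta)\delta}.
\]
Let $\eta \to 0$ slowly. The point $v$ stays away from $0$ because $\rho'(v) = \gamma_0$ is bounded, and so $C_1$ stays bounded. The case $\theta = 1$ is part 2.
\end{proof}

The matching example combines the rare events of Lemma~\ref{LEM:unknownlower} with one outlier of the opposite sign.

\begin{lemma}
\label{LEM:knownlower}
Part 3 of Theorem~\ref{THM:chernoff} holds with known scale.
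\end{lemma}

\begin{proof}
Fix $v,\eta \in (0,1)$, and put
\[
\lambda = \frac{1-\eta}{\phi(v)}, \quad x = \sqrt{\frac{1-\eta}{\lambda L}}, \quad
y = (\kappa - (1-\eta)\rho(v))\sqrt L, \quad u = 2y.
\]
Consider the law with mass $k/n$ at $-x\sqrt n$, mass $\alpha/n$ at $u\sqrt n$, and the rest at $0$. It has $\sqrt n\mu = \alpha u - kx$ and variance at most $kx^2 + \alpha u^2$. Let $Q$ be this law with $(k,\alpha) = (\lambda L,\eta/u^2)$. Let $P$ be this law with $(k,\alpha) = (v\lambda L,(1-v)/u^2)$, and let $\alpha$ denote this second value from now on. Let $P_0$ be $P$ conditioned to avoid $u\sqrt n$.

For large $L$ all three laws have variance at most $1$. Their means satisfy
\[
\sqrt n(\mu_P - \mu_Q) = (1-\eta)\rho(v)\sqrt L + o(1), \qquad
\sqrt n(\mu_P - \mu_{P_0}) = (1+o(1))\alpha u.
\]

Let $K$ count the draws equal to $u\sqrt n$, and let $E = \{T > \mu_Q + t/\sqrt n\}$. Since $Q(K=1)$ has order $1/L$, we have $Q(E \mid K=1) = O(L\delta)$. Given $K = 1$, the position of the outlier is uniform under both laws, and the other $n-1$ draws are independent and two-valued. So Lemma~\ref{LEM:change} gives $P(E \mid K=1) \to 0$.

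Work under $P$. Given $K = 0$, the sample comes from $P_0$. The bias bound at $P_0$ therefore gives
\[
\mean[Y\ind(K=0)] \leq B - (1-o(1))\alpha u.
\]
Outside $E$ we have $Y \leq y + o(1)$. Also $P(K=1) \leq \alpha$ and $P(K \geq 2) \leq \alpha^2$, while $t = O(y)$. By~\eqref{EQN:cs},
\begin{align*}
\mean[Y\ind(K \geq 1)] &\leq \alpha(y+o(1)) + t\alpha P(E \mid K=1) + t\alpha^2 + \sqrt{V\delta} \\
&= (1+o(1))\alpha y + \sqrt{V\delta}.
\end{align*}
The two expectations add up to at least $-B$. Hence
\[
2B + \sqrt{V\delta} \geq (1-o(1))\alpha(u-y)
= \frac{(1-o(1))(1-v)}{4(\kappa - (1-\eta)\rho(v))\sqrt L}.
\]
Let $\eta \to 0$ and optimize over $v$.
\end{proof}

Lemmas~\ref{LEM:unknownupper}, \ref{LEM:unknownlower}, \ref{LEM:knownupper} and~\ref{LEM:knownlower} together prove Theorem~\ref{THM:chernoff}.

For large $\kappa$ we have $\gamma(\kappa)/\kappa \to 1$, so the least variance approaches the value $1/(16t^2\delta)$ of Lemma~\ref{LEM:middle}. At the optimal radius it is $9/(4t^2\delta)$, which is $36$ times what that formula would give.

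\end{document}
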